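\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Proj}{\mathrm{Proj}}

\title{A Contraction Proof of Convergence for the Stochastic Augmented Lagrangian Value Function Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nie, Li and Wen introduced the method SALVF for stochastic bilevel problems with nonlinear lower-level constraints and gave a non-asymptotic rate for it. Their analysis uses strong duality, Moreau envelope calculus, perturbation theory and a chain of bias and variance estimates. We give a short, self-contained proof of this rate. The noiseless inner step maps a compact set into itself and, for a small step size, contracts it. One inequality for this step yields the inner saddle point, its Lipschitz dependence on the outer variable, and the error of the inner loop. The proof loses no logarithmic factor and needs neither Slater's condition nor linear independence of the active constraint gradients.
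\end{abstract}

\section{Introduction}
This paper concerns bilevel optimization in which both objectives are expectations and the lower level has nonlinear constraints. For a given $x$, let $y^*(x)$ solve
\begin{equation}\label{eq:LL}
\min_{y\in Y}\ G(x,y)=\Ex_\xi[g(x,y;\xi)]\quad\text{s.t.}\quad H_i(x,y)\le 0,\quad i=1,\dots,p.
\end{equation}
The upper-level problem is
\begin{equation}\label{eq:BLO}
\min_{x\in X}\ F(x,y^*(x)),\qquad F(x,y)=\Ex_\zeta[f(x,y;\zeta)].
\end{equation}
Here $X\subset\R^m$ and $Y\subset\R^n$ are nonempty, convex and compact. The gradients of $F$ and $G$ are available only through samples.

Value function methods avoid differentiating $y^*$ by penalizing the lower-level optimality gap. Deterministic examples are BLOCC~\cite{jiang}, LV-HBA~\cite{yao} and the gap function method of~\cite{yaogap}. For the stochastic problem, Nie, Li and Wen~\cite{nie} proposed the stochastic augmented Lagrangian value function method (SALVF). Later work treats linear constraints~\cite{phan} and merely convex lower levels~\cite{shen} with other algorithms. We know of no other proof of the convergence rate of SALVF.

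The main theorem of Nie, Li and Wen is \cite[Theorem~3.4 and Corollary~3.1]{nie}, with the detailed form in \cite[Corollary~C.2]{nie}. It bounds the mean squared stationarity error of the penalized problem by
\begin{equation}\label{eq:rate}
\cO\Big(\frac1{\alpha K}+\frac1r+\frac{c_1^2}{q}+\frac{c_1^2}{s}\Big).
\end{equation}
Here $K$ and $s$ count outer and inner steps, $\alpha$ is the outer step size, $r$ and $q$ are batch sizes, and $c_1$ is a penalty parameter. The proof in~\cite{nie} gives \eqref{eq:rate} up to logarithmic factors in $s$. Most of its length goes into an inner saddle-point problem with an unbounded dual variable, and into the effect of solving that problem inexactly.

\subsection{Main contribution}
\noindent 1. We derive the needed properties of the inner problem from the inner update itself. The update preserves a compact set and satisfies a contraction inequality there (Lemma~\ref{lem:step}). With a fixed step size, this constructs the saddle point and shows that it is Lipschitz (Lemma~\ref{lem:saddle}). With step size $1/(j+1)$ and noise, it gives the rate of the inner loop (Theorem~\ref{thm:inner}).

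\medskip
\noindent 2. We deduce \eqref{eq:rate}, with no logarithm and no constraint qualification (Theorem~\ref{thm:main}). The gradient error is bounded along each sample path, so the bias and variance caused by the inner loop are never estimated separately. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering\small
\caption{The two proofs of \eqref{eq:rate}. Numbers in the middle column refer to~\cite{nie}.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|p{6.4cm}|p{5.2cm}}
\hline
Step & Nie, Li and Wen & This paper\\
\hline\hline
Saddle point & Strong duality under Slater's condition (Proposition A.2) & Inequality \eqref{eq:key}, fixed step size\\ \hline
Value function & Moreau envelope calculus and a perturbation theorem (Proposition A.1, Lemma C.1) & The same contraction and the saddle inequalities\\ \hline
Inner loop & Moment bounds and separate primal and dual estimates (Lemma A.2, Appendix B) & Inequality \eqref{eq:key}, step size $1/(j+1)$\\ \hline
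Gradient error & Conditional biases and variances (Lemmas C.2--C.5) & Triangle inequality\\ \hline
Outer loop & Descent inequality & Descent inequality\\ \hline
\end{tabular}
\end{table}

The individual tools are known. The monotone operator of a saddle function is due to Rockafellar~\cite{rock}. The projection contraction was used for existence by Lions and Stampacchia~\cite{lions} and for sensitivity by Dafermos~\cite{dafermos}. Our envelope argument is of the kind in~\cite{milgrom}, the inner recursion is standard in stochastic approximation~\cite{njls}, and the final descent argument follows~\cite{glz,nie}. In bilevel optimization, Grazzi, Pontil and Salzo~\cite{grazzi} work with a lower-level contraction, and Yao et al.~\cite{yao} track a regularized saddle point after truncating the multiplier to a box. No truncation is needed here. The bound on the dual iterates in \cite[Lemma~B.2]{nie} can be read as an invariance property, and the invariant set then serves as the domain of the contraction.

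The only outside facts we use are Banach's fixed-point theorem and elementary properties of projections and smooth functions. The reformulation theorems and the variance-reduced method of~\cite{nie} are separate results, which we neither use nor reprove.

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $[\cdot]_+$ is the componentwise positive part, and $\cN_A(a)$ is the normal cone of a closed convex set $A$ at $a$. In any inner product, $\Proj_A$ is nonexpansive, and a point $a\in A$ equals $\Proj_A(b)$ exactly when $\langle b-a,a'-a\rangle\le0$ for all $a'\in A$. A gradient with a batch as its last argument is the average over that batch. Gradients are padded with zeros for variables on which a function does not depend.

\section{The stochastic augmented Lagrangian value function method}
This section recalls the objective and the algorithm of~\cite{nie}.

\subsection{Augmented Lagrangian reformulation}
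Fix $\gamma_1,\gamma_2,B,c_1,c_2>0$. The outer and inner variables are
\[
u=(x,y,z)\in\cU=X\times Y\times[0,B/\sqrt p]^p,\qquad v=(w,\lambda)\in\cV=Y\times\R^p_+.
\]
The regularized augmented Lagrangian,\footnote{The term $-\gamma_1^2\lambda_i^2$ is missing from the display before \cite[(2.1)]{nie}. It is present in the gradient formulas and proofs there (Section A.4, Lemma A.7), which we follow.} its value function and the penalized objective are
\begin{align*}
\ell(u,v)&=G(x,w)+\frac1{2\gamma_1}\sum_{i=1}^p\Big([\gamma_1\lambda_i+H_i(x,w)]_+^2-\gamma_1^2\lambda_i^2\Big)-\frac{\gamma_2}2\|\lambda-z\|^2,\\
E(u)&=\max_{\lambda\in\R_+^p}\min_{w\in Y}\ell(u,w,\lambda),\\
\Psi(u)&=F(x,y)+c_1\big(G(x,y)-E(u)\big)+c_2P(x,y),\qquad P=\frac12\sum_{i=1}^p[H_i]_+^2.
\end{align*}
The function $\ell$ does not depend on $y$, and
\begin{equation}\label{eq:grad}
\begin{aligned}
\nabla_{(x,w)}\ell&=\nabla G(x,w)+\frac1{\gamma_1}\sum_{i=1}^p[\gamma_1\lambda_i+H_i(x,w)]_+\nabla H_i(x,w),\\
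\partial_{\lambda_i}\ell&=\max\{H_i(x,w),-\gamma_1\lambda_i\}-\gamma_2(\lambda_i-z_i),\qquad
\nabla_z\ell=\gamma_2(\lambda-z).
\end{aligned}
\end{equation}
Replacing $\nabla G(x,w)$ by $\nabla g(x,w;\xi)$ defines the oracle $\nabla\ell(u,v;\xi)$.

\subsection{The penalized method}
The inner loop $\mathrm{SALM}(u,s)$ starts from any $w^0\in Y$ and $\lambda^0=0$. For $j=0,\dots,s-1$ it sets
\begin{equation}\label{eq:salm}
w^{j+1}=\Proj_Y\Big(w^j-\frac{\eta}{j+1}\nabla_w\ell(u,v^j;\xi_j)\Big),\qquad
\lambda^{j+1}=\Big[\lambda^j+\frac{\rho}{j+1}\nabla_\lambda\ell(u,v^j)\Big]_+,
\end{equation}
and it returns $v^s=(w^s,\lambda^s)$.

SALVF starts from $u^0\in\cU$. For $k=0,\dots,K-1$ it draws batches $\zeta^k$ and $\tilde\xi^k$ of sizes $r$ and $q$ and computes
\begin{equation}\label{eq:salvf}
\begin{aligned}
\hat v^k&=\mathrm{SALM}(\bar u^k,s),\\
d^k&=\nabla f(x^k,y^k;\zeta^k)+c_1\nabla g(x^k,y^k;\tilde\xi^k)-c_1\nabla_u\ell(u^k,\hat v^k;\tilde\xi^k)+c_2\nabla P(x^k,y^k),\\
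u^{k+1}&=\Proj_{\cU}(u^k-\alpha d^k).
\end{aligned}
\end{equation}
All samples are independent. The pseudocode of~\cite{nie} takes $\bar u^k=u^{k-1}$, while its error estimates correspond to $\bar u^k=u^k$. We cover both choices, with $u^{-1}=u^0$.

\section{Theoretical analysis}
\subsection{Basic assumptions}
The following conditions are contained in \cite[Assumptions 3.1--3.4]{nie}. They are in force on $X\times Y$ for the rest of the paper.

\begin{assumption}\textbf{(Smoothness)}
The gradients $\nabla F$, $\nabla G$ and $\nabla H_i$ have Lipschitz constants $L_F$, $L_G$ and $L_H$. Also $|H_i|\le M_{H,0}$ and $\|\nabla H_i\|\le M_{H,1}$.
\end{assumption}
\begin{assumption}\textbf{(Convexity)}
For each $x$, the function $G(x,\cdot)$ is $\mu_G$-strongly convex and each $H_i(x,\cdot)$ is convex.
\end{assumption}
\begin{assumption}\textbf{(Noise)}
The errors $\nabla f(x,y;\zeta)-\nabla F(x,y)$ and $\nabla g(x,y;\xi)-\nabla G(x,y)$ have mean zero and second moments at most $\sigma_f^2$ and $\sigma_g^2$.
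\end{assumption}

As in \cite[Theorem~B.1]{nie}, the inner step sizes satisfy $\eta\ge1/\mu_G$ and $\rho\ge1/\gamma_2$.

\subsection{Properties of the inner step}
To treat the two updates in \eqref{eq:salm} as one, use the inner product
\[
\langle v,v'\rangle_*=\eta^{-1}\langle w,w'\rangle+\rho^{-1}\langle\lambda,\lambda'\rangle,
\]
with norm $\|\cdot\|_*$. Since $\cV$ is a product, the projection in this norm is still $\Proj_{\cV}(w,\lambda)=(\Proj_Y(w),[\lambda]_+)$. Define
\[
T(u,v)=\big(\eta\nabla_w\ell(u,v),\,-\rho\nabla_\lambda\ell(u,v)\big),\qquad S_t(u,v)=\Proj_{\cV}\big(v-tT(u,v)\big).
\]
Then \eqref{eq:salm} is the map $S_{1/(j+1)}$, with noise in the $w$-block only. Let
\[
\cC=Y\times[0,\Lambda]^p,\qquad\Lambda=\rho(M_{H,0}+\gamma_2B),
\]
and let $D$ be the diameter of $\cC$ in $\|\cdot\|_*$. On the compact set $\cU\times\cC$, the expressions in \eqref{eq:grad} are built from bounded Lipschitz functions by sums, products and maxima. Hence there is $L\ge1$, independent of $c_1$ and $c_2$, such that on this set
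\begin{equation}\label{eq:lip}
\max\big\{\|T(u,v)-T(u',v')\|_*,\ \|\nabla_u\ell(u,v)-\nabla_u\ell(u',v')\|\big\}\le L\big(\|u-u'\|+\|v-v'\|_*\big).
\end{equation}

\begin{lemma}\label{lem:step}
Let $u\in\cU$ and $0<t\le1$. Then $S_t(u,\cdot)$ maps $\cC$ into $\cC$, and all iterates of \eqref{eq:salm} lie in $\cC$. For $v,v'\in\cC$,
\begin{equation}\label{eq:key}
\big\|v-v'-t\big(T(u,v)-T(u,v')\big)\big\|_*^2\le(1-2t+L^2t^2)\|v-v'\|_*^2.
\end{equation}
\end{lemma}

The choice $t=L^{-2}$ makes $S_t(u,\cdot)$ a contraction, and its fixed point is the saddle point.

\begin{lemma}\label{lem:saddle}
For each $u\in\cU$, the function $\ell(u,\cdot)$ has a unique saddle point $v^*(u)$ on $\cV$. This point lies in $\cC$ and is fixed by $S_t(u,\cdot)$ for all $t>0$. Moreover,\footnote{The gradient of $E$ is taken relative to $\cU$. If $\cU$ has empty interior, it is determined up to a vector orthogonal to the affine hull of $\cU$. This does not affect the set $\nabla\Psi(u)+\cN_{\cU}(u)$.}
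\begin{equation}\label{eq:saddle}
\|v^*(u)-v^*(u')\|_*\le2L\|u-u'\|,\qquad\nabla E(u)=\nabla_u\ell(u,v^*(u)).
\end{equation}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:step}. By \eqref{eq:lip} and \eqref{eq:saddle}, $\nabla E$ is $(L+2L^2)$-Lipschitz. Since $\nabla P=\sum_i[H_i]_+\nabla H_i$, a Lipschitz constant of $\nabla\Psi$ is
\begin{equation}\label{eq:LPsi}
L_\Psi=L_F+c_1(L_G+L+2L^2)+c_2\,p\,(M_{H,1}^2+M_{H,0}L_H).
\end{equation}

\begin{remark}
The constant \eqref{eq:LPsi} takes the place of \cite[(C.3)]{nie}, and like it grows linearly in $c_1$ and $c_2$. That formula is derived from a bound on $\|\nabla(G-E)\|$ and is not in general a Lipschitz constant of $\nabla\Psi$. For example, it does not depend on $c_2$ when $L_H=0$.
\end{remark}

\subsection{Convergence analysis}
The choice $t=1/(j+1)$ in \eqref{eq:key} gives the rate of the inner loop (see Appendix~\ref{app:inner}).

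\begin{theorem}\label{thm:inner}
For all $u\in\cU$ and $s\ge1$, the output of $\mathrm{SALM}(u,s)$ satisfies
\[
\Ex\|v^s-v^*(u)\|_*^2\le\frac\phi s,\qquad\phi=L^2D^2+\eta\sigma_g^2.
\]
\end{theorem}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $0<\alpha\le1/(2L_\Psi)$ and $K,r,q,s\ge1$, and put
\[
\Delta=\Psi(u^0)-\min_{\cU}\Psi,\qquad
\sigma^2=4\Big(\frac{\sigma_f^2}r+\frac{2c_1^2\sigma_g^2}q+\frac{c_1^2L^2\phi}s\Big).
\]
Let $R$ be uniform on $\{1,\dots,K\}$ and independent of the samples. For either choice of $\bar u^k$, the iterates \eqref{eq:salvf} satisfy
\begin{align}
\Ex\Big[\frac1K\sum_{k=0}^{K-1}\frac{\|u^{k+1}-u^k\|^2}{\alpha^2}\Big]&\le\frac{8\Delta}{\alpha K}+16\sigma^2,\label{eq:main1}\\
\Ex\Big[\mathrm{dist}\big(0,\nabla\Psi(u^R)+\cN_{\cU}(u^R)\big)^2\Big]&\le\frac{48\Delta}{\alpha K}+99\sigma^2.\label{eq:main2}
\end{align}
When $\bar u^k=u^k$, any Lipschitz constant of $\nabla\Psi$ may be used as $L_\Psi$.
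\end{theorem}

Appendix~\ref{app:outer} contains the proof. By \eqref{eq:lip} and \eqref{eq:saddle}, the direction $d^k$ differs from $\nabla\Psi(u^k)$ by sampling noise and a term of norm at most $c_1L\|\hat v^k-v^*(u^k)\|_*$. Theorem~\ref{thm:inner} and \eqref{eq:saddle} control this term, and the descent inequality finishes the argument.

\begin{remark}
The bounds \eqref{eq:main1} and \eqref{eq:main2} are the two conclusions of \cite[Corollary~C.2]{nie}, without logarithms. The quantity in \cite[Theorem~3.4]{nie} is $\alpha$ times the left side of \eqref{eq:main1}, so that statement follows too. Drawing $R$ from $\{0,\dots,K-1\}$, as in \cite[(2.13)]{nie}, adds at most $\|\nabla\Psi(u^0)\|^2/K$ to \eqref{eq:main2}.
\end{remark}

\begin{remark}
Let $c_1\ge1$, $c=\max(c_1,c_2)$ and $0<\epsilon\le1$. Take $\alpha=1/(4L_\Psi)$, $K=\lceil(1+\Delta)c/\epsilon\rceil$, $r=\lceil1/\epsilon\rceil$ and $q=s=\lceil c_1^2/\epsilon\rceil$. Both bounds are then $\cO(\epsilon)$. The method uses
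\[
Kr=\cO\big((1+\Delta)c\,\epsilon^{-2}\big)\ \text{samples of }\zeta,\qquad
K(q+s)=\cO\big((1+\Delta)c\,c_1^2\epsilon^{-2}\big)\ \text{samples of }\xi.
\]
These are the complexities of~\cite{nie}, where the initial gap is absorbed into the $\cO$-notation. We display $\Delta$ because it can depend on $c_1$ and $c_2$.
\end{remark}

\section{Conclusion}
The convergence rate of SALVF follows from an invariant set, one contraction inequality and the usual descent argument. Constraint qualifications serve in~\cite{nie} to relate $\Psi$ to the bilevel problem \eqref{eq:BLO}, but the rate for $\Psi$ does not need them.

\appendix
\section{Analysis of the inner step}\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $v\in\cC$. By \eqref{eq:grad} and $\rho\gamma_2\ge1$,
\[
\lambda_i+t\rho\,\partial_{\lambda_i}\ell(u,v)\le\lambda_i+t\rho\,(M_{H,0}+\gamma_2B-\gamma_2\lambda_i)\le(1-t)\lambda_i+t\Lambda\le\Lambda.
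\]
After projection, the $\lambda$-block is therefore in $[0,\Lambda]^p$. The $w$-block is in $Y$, with or without noise. This proves both invariance claims.

Next, $\ell$ is $\eta^{-1}$-strongly convex in $w$, because $\mu_G\ge\eta^{-1}$ and $[\cdot]_+^2$ is convex and nondecreasing. It is $\rho^{-1}$-strongly concave in $\lambda$, because it is separable in the $\lambda_i$ and $\partial_{\lambda_i}\ell$ decreases in $\lambda_i$ at rate at least $\gamma_2\ge\rho^{-1}$. Adding the two gradient inequalities at $v=(w,\lambda)$ gives, for all $v,v'\in\cV$,
\begin{equation}\label{eq:gap}
\ell(u,w',\lambda)-\ell(u,w,\lambda')\ge\langle T(u,v),v'-v\rangle_*+\tfrac12\|v'-v\|_*^2.
\end{equation}
Exchanging $v$ and $v'$ reverses the sign of the left side. The sum of the two versions reads $\langle T(u,v)-T(u,v'),v-v'\rangle_*\ge\|v-v'\|_*^2$. To obtain \eqref{eq:key}, expand its left side and apply this inequality and \eqref{eq:lip}.
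\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Let $\tau=L^{-2}\le1$. Then $1-2\tau+L^2\tau^2=1-\tau\le(1-\tau/2)^2$. By Lemma~\ref{lem:step} and nonexpansiveness of the projection, $S_\tau(u,\cdot)$ is a $(1-\tau/2)$-contraction of $\cC$. Let $v^*=v^*(u)\in\cC$ be its fixed point. For any $t>0$, the equation $S_t(u,v^*)=v^*$ is equivalent to
\[
\langle T(u,v^*),v-v^*\rangle_*\ge0\quad\text{for all }v\in\cV.
\]
This condition does not involve $t$, so every $S_t(u,\cdot)$ fixes $v^*$. Together with \eqref{eq:gap}, it gives
\[
\ell(u,w,\lambda^*)-\ell(u,w^*,\lambda)\ge\tfrac12\|v-v^*\|_*^2\quad\text{for all }v=(w,\lambda)\in\cV.
\]
Taking $w=w^*$ or $\lambda=\lambda^*$ shows that $v^*$ is a saddle point, so $E(u)=\ell(u,v^*)$. Any saddle point $v$ makes the left side nonpositive and therefore equals $v^*$.

Now compare the fixed-point equations at $u$ and $u'$ through the point $S_\tau(u,v^*(u'))$. The contraction property and \eqref{eq:lip} give
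\[
\|v^*(u)-v^*(u')\|_*\le(1-\tau/2)\|v^*(u)-v^*(u')\|_*+\tau L\|u-u'\|,
\]
which rearranges to the first part of \eqref{eq:saddle}.

Finally, write $v^*(u)=(w,\lambda)$ and $v^*(u')=(w',\lambda')$. The saddle inequalities give
\[
\ell(u',w',\lambda)-\ell(u,w',\lambda)\le E(u')-E(u)\le\ell(u',w,\lambda')-\ell(u,w,\lambda').
\]
The points $(w',\lambda)$ and $(w,\lambda')$ lie in $\cC$, within distance $2L\|u'-u\|$ of $v^*(u)$. By the mean value theorem and \eqref{eq:lip}, both outer expressions equal $\langle\nabla_u\ell(u,v^*(u)),u'-u\rangle+\cO(\|u'-u\|^2)$. This proves the gradient formula.
\end{proof}

\section{Analysis of the inner loop}\label{app:inner}

\begin{proof}[Proof of Theorem~\ref{thm:inner}]
Put $v^*=v^*(u)$, $a_j=\Ex\|v^j-v^*\|_*^2$ and $t=1/(j+1)$. Both $v^j$ and $v^*$ lie in $\cC$, so $a_j\le D^2$. We have
\[
v^{j+1}=\Proj_{\cV}\big(v^j-tT(u,v^j)-t\nu^j\big),\qquad v^*=\Proj_{\cV}\big(v^*-tT(u,v^*)\big),
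\]
where $\nu^j=\big(\eta\nabla_wg(x,w^j;\xi_j)-\eta\nabla_wG(x,w^j),\,0\big)$. Given $v^j$, this noise has mean zero, and the mean of $\|\nu^j\|_*^2$ is at most $\eta\sigma_g^2$. Nonexpansiveness and \eqref{eq:key} yield
\[
a_{j+1}\le(1-2t+L^2t^2)a_j+t^2\eta\sigma_g^2\le(1-2t)a_j+t^2\phi.
\]
Multiplying by $(j+1)^2$ gives $(j+1)^2a_{j+1}\le(j^2-1)a_j+\phi\le j^2a_j+\phi$. Summing over $j=0,\dots,s-1$ gives $s^2a_s\le s\phi$.
\end{proof}

\section{Analysis of the outer loop}\label{app:outer}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b^k=d^k-\nabla\Psi(u^k)$ and $\delta_k=\|u^{k+1}-u^k\|/\alpha$, so that $\delta_{-1}=0$. All sums below run over $k=0,\dots,K-1$.

\medskip
\noindent\emph{1. Gradient error.} By \eqref{eq:salvf} and \eqref{eq:saddle}, $b^k$ is the sum of the sampling errors of the three batch terms in $d^k$ and the vector
\[
c_1\big(\nabla_u\ell(u^k,v^*(u^k))-\nabla_u\ell(u^k,\hat v^k)\big).
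\]
The batches are independent of $(u^k,\hat v^k)$, so the sampling errors have second moments at most $\sigma_f^2/r$, $c_1^2\sigma_g^2/q$ and $c_1^2\sigma_g^2/q$. By \eqref{eq:lip} and \eqref{eq:saddle}, the displayed vector has norm at most
\[
c_1L\|\hat v^k-v^*(\bar u^k)\|_*+2c_1L^2\|\bar u^k-u^k\|.
\]
The first term has second moment at most $c_1^2L^2\phi/s$, by Theorem~\ref{thm:inner} applied conditionally on the earlier iterations. The second term vanishes if $\bar u^k=u^k$. If $\bar u^k=u^{k-1}$, it is at most $L_\Psi\alpha\delta_{k-1}\le\delta_{k-1}/2$.

Let $e_k$ be the first term plus the norms of the three sampling errors. The square of a sum of four numbers is at most four times the sum of their squares, so
\begin{equation}\label{eq:err}
\|b^k\|\le e_k+\tfrac12\delta_{k-1},\qquad\Ex[e_k^2]\le\sigma^2.
\end{equation}

\noindent\emph{2. Descent.} The projection step means that
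\[
n^k:=(u^k-u^{k+1})/\alpha-d^k\in\cN_{\cU}(u^{k+1}).
\]
Pairing $n^k$ with $u^k-u^{k+1}$ gives $\langle d^k,u^{k+1}-u^k\rangle\le-\alpha\delta_k^2$. Smoothness of $\Psi$, the condition $\alpha L_\Psi\le\frac12$ and \eqref{eq:err} then give
\begin{align*}
\frac{\Psi(u^{k+1})-\Psi(u^k)}\alpha
&\le\frac1\alpha\langle d^k-b^k,u^{k+1}-u^k\rangle+\tfrac14\delta_k^2\\
&\le-\tfrac34\delta_k^2+\delta_ke_k+\tfrac12\delta_k\delta_{k-1}
\le-\tfrac38\delta_k^2+\tfrac14\delta_{k-1}^2+2e_k^2.
\end{align*}
The last step uses $\delta_ke_k\le\frac18\delta_k^2+2e_k^2$ and $2\delta_k\delta_{k-1}\le\delta_k^2+\delta_{k-1}^2$. Since $\sum\delta_{k-1}^2\le\sum\delta_k^2$, summation gives
\[
\sum\delta_k^2\le\frac{8\Delta}\alpha+16\sum e_k^2.
\]
Taking expectations and dividing by $K$ proves \eqref{eq:main1}.

\medskip
\noindent\emph{3. Stationarity.} The set $\nabla\Psi(u^{k+1})+\cN_{\cU}(u^{k+1})$ contains
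\[
\nabla\Psi(u^{k+1})+n^k=\nabla\Psi(u^{k+1})-\nabla\Psi(u^k)+(u^k-u^{k+1})/\alpha-b^k.
\]
By \eqref{eq:err} and $\alpha L_\Psi\le\frac12$, this vector has norm at most $\frac32\delta_k+\frac12\delta_{k-1}+e_k$. By Cauchy--Schwarz, its squared norm is at most $3\big(\frac32\delta_k^2+\frac12\delta_{k-1}^2+e_k^2\big)$. These bounds sum to at most $6\sum\delta_k^2+3\sum e_k^2\le48\Delta/\alpha+99\sum e_k^2$. Taking expectations and dividing by $K$ proves \eqref{eq:main2}.

The particular form \eqref{eq:LPsi} of $L_\Psi$ was used only for $\bar u^k=u^{k-1}$ in Step 1, which proves the last assertion.
\end{proof}

\end{document}
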